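# All-Subset Knot Averaging for Generalized Additive Partial Linear Models: A Nearly Parametric Loss Oracle under Shape Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging for generalized additive partial linear models (GAPLMs) is usually judged against the loss oracle, the smallest Kullback–Leibler loss over all weight vectors. We study this oracle when the candidates are the spline fits of a fixed order $r\ge2$ on all subsets of a knot grid.

For Gaussian responses and a fixed design satisfying a compatibility condition, we prove an inequality with leading constant one. It charges a spline for the number of sign changes of its knot coefficients, times $\log n$, rather than for its number of knots. An example shows that this charge is sharp up to the logarithm.

We then consider exponential families with natural parameter space $\mathbb R$, a regular random design and a grid of about $n^{1/4}$ points. The loss oracle is $O_p\{(\log n)^{4r+3}\}$ if the $r$th derivative of each component is a polynomial times a positive function bounded away from zero and infinity. This class contains all analytic components, and also components with only $r$ derivatives.

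In this setting no weight choice, including multifold cross-validation, is asymptotically optimal throughout the class: each misses the oracle by a power of $n$ at some fixed smooth model. On the other hand, for Gaussian responses and analytic components, not all polynomials of degree below $r$, data-driven weights beat the best fixed weights by a power of $n$.

## 1 Introduction

A generalized additive partial linear model (GAPLM) lets some predictors act through unknown smooth functions and the others linearly. The functions are commonly fitted by regression splines, so one must decide how many knots to use and where to put them. Chen, Liao, Xu and Yang (2022) replace this decision by model averaging (MA). Their candidates may differ in covariates, numbers of knots and knot locations, and their weights $\hat w$ come from multifold cross-validation (CV).

As in Hansen (2007), Hansen and Racine (2012) and Zhang et al. (2016), the method is justified by asymptotic optimality. For the Kullback–Leibler (KL) loss, this means

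$$
\frac{KL(\hat w)}{\inf_{w}KL(w)}\to1\quad\text{in probability}.\tag{1.1}
$$

We call the denominator the *loss oracle*, and we call $\xi_n=\inf_wE\{KL(w)\}$ the *risk oracle*. The standard route to (1.1) shows that loss and risk are uniformly close, so that the two oracles agree.

The conditions of Chen et al. (2022) imply $\xi_n/\sqrt n\to\infty$. This leaves out the situation for which GAPLMs are designed. If the model is correct and its components have $r$ bounded derivatives, a single spline fit already has loss $O_p(n^{1/(2r+1)})$ (see Stone, 1986). How good is the best average in this situation, and can any weight choice match it?

Earlier work on the gain from averaging mostly concerns the risk oracle. For nested candidates, Peng and Yang (2022) and Xu and Zhang (2022) find gains of at most a constant factor. Cui and Yang (2026) characterize, under geometric conditions, when non-nested least squares candidates improve the order of the risk. Averaging piecewise constant fits over shifted or random partitions improves the exponent of $n$ (Scott, 1985; Arlot and Genuer, 2014).

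On attainability, Peng, Li and Yang (2023) and Peng (2025) study all subsets of an orthogonal basis, where the unavoidable price is a logarithmic factor. Peng (2026) gives minimax aggregation rates over collections of affine estimators. Xu and Zhang (2024) show that loss optimality can fail for a true model of fixed dimension. To our knowledge, none of this work gives the size of the loss oracle for splines with varying knots.

We show that this oracle can be far smaller than any nonparametric rate, and that it is controlled by the shape of the components. Throughout, the candidates use all subsets of a knot grid. There are three contributions.

1. For Gaussian responses and a compatible fixed design, we bound the loss oracle by the approximation error of any grid spline plus a multiple of $(\kappa+p)\log n$. Here $p$ is the number of predictors and $\kappa$ counts the sign changes of the spline's knot coefficients. A lower bound in a univariate example shows that the linear dependence on $\kappa$ is necessary.

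2. For maximum likelihood fits in exponential families such as the logistic and Poisson, we prove that the loss oracle is at most a power of $\log n$. This needs a regular random design, a grid of about $n^{1/4}$ points, and a shape condition on the $r$th derivatives that every analytic function satisfies.

3. Under the same conditions, no weight choice satisfies (1.1) at every model in the class. For Gaussian responses and analytic components, not all polynomials of degree below $r$, we also give data-driven weights whose loss is smaller than $\xi_n$ by a power of $n$.

Two known tools start the argument. Leamer and Chamberlain (1976) wrote a diagonal ridge estimator as a convex combination of all-subset least squares estimators. Bellec (2018) bounded the loss of constrained least squares by the projection of the noise on a tangent cone. We connect them through a box that has the target at a vertex, where the tangent cone is very narrow. The ridge identity does not hold for maximum likelihood, and we control the resulting error by showing that the weights rarely leave a wide gap between knots. A noise-free relative of this geometry, for monotone functions and interval averages, appears in Kleiner, Moldovanu and Strack (2021).

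Section 2 defines the candidates and constructs the weights. Section 3 states the bounds on the loss oracle, and Section 4 gives their consequences for weight choice. Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Model Averaging over Knots

Given the predictor vectors, let $y_1,\dots,y_n$ be independent with densities

$$
\exp\Big\{\frac{y_i\eta_i-b(\eta_i)}{\phi}+c(y_i,\phi)\Big\}.
$$

The dispersion $\phi$ is known, and $\eta_i$ is the value at the $i$th predictor vector of

$$
\eta(x)=\beta_0+\sum_{j=1}^dh_j(x_j)+\sum_{j=d+1}^p\beta_jx_j,\qquad x_1,\dots,x_d\in[0,1],\quad d\ge1.\tag{2.1}
$$

Write $\varepsilon_i=y_i-b'(\eta_i)$. We identify a function with its vector of values at the design points and put $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$.

### 2.1 Candidate Models and Loss

Fix the spline order $r\ge2$. Cubic splines have $r=4$. For each $j\le d$, let $T_j\subset(0,1)$ be a finite grid. A knot is a pair $a=(j,t)$ with $t\in T_j$, and its regressor is

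$$
\psi_a(x)=(x_j-t)_+^{r-1}/(r-1)!.
$$

Let $\mathcal G_\emptyset$ be spanned by the intercept, the linear covariates, and $x_j,\dots,x_j^{r-1}$ for $j\le d$. Each set $S$ of knots defines the candidate

$$
\mathcal G_S=\mathcal G_\emptyset+\operatorname{span}\{\psi_a:a\in S\}.
$$

This is the usual B-spline model with those knots. The model with all knots is denoted by $\mathcal G$.

Let $\hat\eta_S$ be the maximum likelihood estimator (MLE) in $\mathcal G_S$. Let $\mathcal W$ be the set of probability vectors on the candidates whose MLE exists, and put $\hat\eta(w)=\sum_Sw_S\hat\eta_S$. The loss of a fit $\tilde\eta$ is

$$
KL(\tilde\eta)=\sum_{i=1}^nD(\eta_i,\tilde\eta_i),\qquad D(\theta,t)=\phi^{-1}\{b(t)-b(\theta)-b'(\theta)(t-\theta)\}.
$$

We write $KL(w)$ for $KL\{\hat\eta(w)\}$. For Gaussian responses with variance $\sigma^2$, it equals $n\|\hat\eta(w)-\eta\|_n^2/(2\sigma^2)$. The expectation in $\xi_n$ is conditional on the design. The weights in that infimum may depend on the design and on $\eta$, but not on the responses.

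**Definition 2.1.** For $f\in\mathcal G$, let $\alpha_a(f)$ be the coefficient of $\psi_a$. Let $\kappa_j(f)$ be the number of sign changes of $\alpha_{(j,t)}(f)$ as $t$ increases, with zeros deleted. Put $\kappa(f)=\sum_j\kappa_j(f)$.

Thus $\kappa(f)$ counts the sign changes of the distributional $r$th derivatives of the components. It can be zero even when every knot is used.

### 2.2 Weights Based on a Box Constraint

Suppose the design matrix of $\mathcal G$ has full column rank. In this subsection, $\langle\cdot,\cdot\rangle_*$ is any inner product on $\mathbb R^n$, and $P_S$ is the corresponding projection on $\mathcal G_S$. Let $z=\eta+e$ for an arbitrary vector $e$. For $f\in\mathcal G$, define a box and a cone by

$$
\begin{aligned}
\mathcal B(f)&=\mathcal G_\emptyset+\Big\{\sum_a\theta_a\alpha_a(f)\psi_a:0\le\theta_a\le1\Big\},\\
\mathcal C(f)&=\mathcal G_\emptyset+\Big\{\sum_a\theta_a\alpha_a(f)\psi_a:\theta_a\ge0\Big\}.
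\end{aligned}
$$

Let $g$ be the point of $\mathcal B(f)$ closest to $z$. It resembles the garrote of Breiman (1995), with the shrinkage factors capped at one. Put

$$
\gamma_a=\alpha_a(g),\qquad\rho_a=\langle\psi_a,z-g\rangle_*,\qquad S_0=\{a:\gamma_a\ne0\}.
$$

Let $\Gamma_S$ be the Gram matrix of $\{\psi_a-P_\emptyset\psi_a:a\in S\}$, with $\det\Gamma_\emptyset=1$. Define weights summing to one by

$$
w_S\propto\det\Gamma_S\prod_{a\in S}|\gamma_a|\prod_{a\in S_0\setminus S}|\rho_a|\qquad(S\subseteq S_0),\tag{2.2}
$$

and $w_S=0$ otherwise. The term $S=S_0$ is positive, so the normalization is possible.

**Proposition 2.1.** *Under the full rank assumption, the weights (2.2) satisfy $\sum_Sw_SP_Sz=g$, and*

$$
\|g-\eta\|_*^2\le\|f-\eta\|_*^2+Z(f)^2,\tag{2.3}
$$

*where $Z(f)=\sup\{|\langle e,u\rangle_*|:u\in\mathcal C(f),\ \|u\|_*\le1\}$.*

**Remark 2.1.** The proposition uses no property of splines. For all-subset least squares with any linearly independent regressors, it bounds the loss oracle in terms of a cone that depends only on the signs of the coefficients. The weights (2.2) are those of Leamer and Chamberlain (1976) for the ridge penalties $\rho_a/\gamma_a$. See Mutný, Dereziński and Krause (2020) for their interpretation as determinantal sampling.

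## 3 Theoretical Results for the Loss Oracle

The letters $c$ and $C$ denote positive constants that do not depend on $n$. "With high probability" means with probability tending to one.

### 3.1 Gaussian Responses

We use one condition for fixed designs and another for random designs.

**Condition 1.** The design matrix of $\mathcal G$ has full column rank. Every $u\in\mathcal G$ can be written as $u=u_0+\dots+u_d$, where $u_0$ is affine in $x_{d+1},\dots,x_p$, each $u_j$ is a spline in $x_j$, and
$$\sum_{j=0}^d\|u_j\|_n^2\le A\|u\|_n^2.$$

**Condition 2.** The predictor vectors are independent, identically distributed and bounded, and $p$ is fixed. The linear covariates have a nonsingular covariance matrix. For $j\le d$, the conditional density $\pi_j(t\mid x_{-j})$ of $x_j$ given the other predictors lies in $[c,C]$ on $[0,1]$ and is Lipschitz in $t$, uniformly in $x_{-j}$. Each grid is $T_j=\{1/N,\dots,(N-1)/N\}$, with $N=\lceil n^{1/4}\rceil$.

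Condition 1 limits the dependence between components. When $p=d=1$, its inequality holds with $A=1$ for every design. Condition 2 permits dependent predictors, and it implies Condition 1 with a constant $A$ with high probability (Lemma S.1). Under it, the largest candidate has dimension $O(n^{1/4})$.

**Theorem 3.1.** *Let the responses be Gaussian and let the fixed design satisfy Condition 1. For any mean vector $\eta$, with probability at least $1-n^{-2}$,*

$$
\inf_{w\in\mathcal W}KL(w)\le\inf_{f\in\mathcal G}\Big[KL(f)+8A\{\kappa(f)+rp+1\}\log(en)\Big].
$$

The bound involves neither the number of knots of $f$ nor the size of its coefficients.

**Remark 3.1.** Take $p=d=1$, $r=2$ and distinct design points, and let the grid consist of all design points except the two extreme ones. For every convex regression function, Theorem 3.1 bounds the loss oracle by $24\log(en)$.

We say that $h^{(r)}$ has at most $\kappa$ sign changes if $[0,1]$ splits into $\kappa+1$ intervals on each of which $h^{(r)}\ge0$ or $h^{(r)}\le0$ almost everywhere. Whenever $h^{(r)}$ appears, $h^{(r-1)}$ is assumed absolutely continuous.

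**Corollary 3.1.** *Let the responses be Gaussian and let Condition 2 hold. Suppose $|h_j^{(r)}|\le C$ for all $j$, and these derivatives have at most $\kappa$ sign changes in total. The functions and $\kappa$ may depend on $n$. Then, with high probability,*

$$
\inf_{w\in\mathcal W}KL(w)\le C(\kappa+1)\log n.
$$

The next theorem shows that sign changes have a real cost, although there are exponentially many candidates. Let $\mathcal E$ be a 2-periodic function with $\mathcal E^{(r)}(t)=\operatorname{sgn}\sin(\pi t)$.

**Theorem 3.2.** *Let the responses be Gaussian, let $p=d=1$, and let Condition 2 hold. Take $\eta(x)=k^{-r}\mathcal E(kx)$, where the integer $k$ tends to infinity and $k\le n^{1/(4r)}$. Then $\eta^{(r)}$ has $k-1$ sign changes and, with high probability,*

$$
ck\le\inf_{w\in\mathcal W}KL(w)\le Ck\log n.
$$

### 3.2 Exponential Families

We now let $\eta$ be fixed and use two further conditions.

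**Condition 3.** The natural parameter space is $\mathbb R$, and $b''>0$.

**Condition 4.** For each $j\le d$, we have $h_j^{(r)}=q_jv_j$ almost everywhere. Here $q_j$ is a polynomial, possibly zero, and $v_j$ is measurable with $c\le v_j\le C$.

Condition 3 covers Gaussian, logistic and Poisson regression. Condition 4 holds for every function analytic on $[0,1]$, since the zeros of its $r$th derivative can be factored out. In particular, it holds for the functions $\sin(2\pi x)$ and $5x^4+3x^2-2$ simulated by Chen et al. (2022). It also holds whenever $c\le h_j^{(r)}\le C$, however irregular that derivative is.

**Theorem 3.3.** *Under Conditions 2–4, with high probability there is a $w\in\mathcal W$ such that*

$$
KL(w)+n\|\hat\eta(w)-\eta\|_n^2\le C(\log n)^{4r+3}.
$$

*In particular, $\inf_{w\in\mathcal W}KL(w)=O_p\{(\log n)^{4r+3}\}$.*

A correct parametric model has loss $O_p(1)$. Theorem 3.3 shows that the best average of the spline MLEs is within logarithmic factors of this on an infinite-dimensional class.

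## 4 Consequences for Weight Choice

### 4.1 Impossibility of Asymptotic Optimality

**Theorem 4.1.** *Assume Conditions 2 and 3, and fix an integer $s\ge r$. Fix the linear coefficients and any $h_2,\dots,h_d$ satisfying Condition 4. For every sequence of data-driven weights $\hat w$, there is an $h_1\in C^s[0,1]$, independent of $n$ and satisfying Condition 4, such that with high probability*

$$
KL(\hat w)\ge\frac{n^{1/(2s+1)}}{\log n}\qquad\text{and}\qquad\inf_{w\in\mathcal W}KL(w)\le C(\log n)^{4r+3}.
$$

*Moreover, almost every $h_1$ drawn from one fixed distribution, which does not depend on the weight choice, has this property.*

Thus the ratio in (1.1) diverges polynomially at such a model. Changing the number of folds or replacing CV by another criterion cannot restore (1.1) over the class.

**Remark 4.1.** Adding candidates, for example by omitting covariates or using other degrees, can only lower the loss oracle. The lower bound in Theorem 4.1 is proved for arbitrary estimators. Hence Theorems 3.1, 3.3 and 4.1 hold for every candidate set that contains ours. There is no conflict with Chen et al. (2022), whose condition on $\xi_n$ excludes this setting.

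### 4.2 Weights Based on a Pilot Estimator

A small loss oracle also has a positive consequence. Given any estimator $\tilde\eta$, choose

$$
\tilde w\in\arg\min_{w\in\mathcal W}\|\hat\eta(w)-\tilde\eta\|_n.
$$

Projection on a convex set is nonexpansive, so

$$
\|\hat\eta(\tilde w)-\eta\|_n\le\|\tilde\eta-\eta\|_n+\inf_{w\in\mathcal W}\|\hat\eta(w)-\eta\|_n.\tag{4.1}
$$

Under Conditions 2–4, the last term is at most $n^{-1/2}$ times a power of $\log n$ with high probability. Convex averages of splines of one fixed order can therefore match the accuracy of any estimator up to that amount.

**Corollary 4.1.** *Let the responses be Gaussian and let Condition 2 hold. Suppose the $h_j$ are analytic on $[0,1]$ and at least one is not a polynomial of degree below $r$. Let $\tilde\eta$ be the least squares fit of (2.1) with polynomial components of degree $\lceil\log^2n\rceil$. Then*

$$
KL(\tilde w)=O_p(\log^2n),\qquad\text{whereas}\qquad\xi_n\ge cn^{1/(4r+1)}\ \text{ with high probability}.
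$$

The bound on $\xi_n$ is an elementary bias–variance calculation, included for comparison. Together, the two statements show that the risk oracle is not a lower limit for data-driven MA.

## 5 Conclusion

We have studied the loss oracle for GAPLMs when all subsets of a knot grid are averaged. For Gaussian responses and compatible designs, it is bounded in terms of sign changes rather than dimension. Under Conditions 2–4 it is polylogarithmic for general responses, and no weight choice attains it throughout that class. Under the conditions of Corollary 4.1, the risk oracle can be beaten by a power of $n$. Thus neither of the two customary benchmarks describes, in general, what data-driven averaging over knots can achieve.

The results have limits. The candidate set is exponential in the grid size, and we make no claim for smaller sets, such as equally spaced knots alone. The logarithmic exponent in Theorem 3.3 is unlikely to be sharp. We also do not know whether, for non-Gaussian responses, Condition 4 can be weakened to the assumption of Corollary 3.1.

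## SUPPLEMENTARY MATERIAL

### S.1 Proof of Proposition 2.1

Since $g$ is a projection on a convex set,

$$
\langle z-g,u-g\rangle_*\le0\qquad\text{for all }u\in\mathcal B(f).\tag{S.1}
$$

Taking $u\in g+\mathcal G_\emptyset$ shows that $z-g\perp\mathcal G_\emptyset$. Taking $u=g-\gamma_a\psi_a$ gives $\gamma_a\rho_a\ge0$. Hence $\lambda_a=\rho_a/\gamma_a\ge0$ for $a\in S_0$.

Index vectors and matrices by $S_0$. Put $\psi_a^\perp=\psi_a-P_\emptyset\psi_a$, $v_a=\langle\psi_a^\perp,z\rangle_*$, $\Gamma=\Gamma_{S_0}$ and $\Lambda=\operatorname{diag}(\lambda_a)$. Then $\rho=v-\Gamma\gamma$, so $(\Gamma+\Lambda)\gamma=v$. Also,

$$
g=P_\emptyset z+\sum_{a\in S_0}\gamma_a\psi_a^\perp,\qquad P_Sz=P_\emptyset z+\sum_{a\in S}(\Gamma_S^{-1}v_S)_a\psi_a^\perp.
$$

For any square matrix $H$ with principal submatrices $H_S$, multilinearity gives

$$
\det(H+\Lambda)=\sum_{S\subseteq S_0}\det H_S\prod_{a\in S_0\setminus S}\lambda_a.
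$$

Apply this to $H=\Gamma+vt^{\mathrm T}$ for an arbitrary vector $t$. The matrix determinant lemma gives

$$
\det(\Gamma+\Lambda)(1+t^{\mathrm T}\gamma)=\sum_{S\subseteq S_0}\det\Gamma_S\Big(\prod_{a\in S_0\setminus S}\lambda_a\Big)(1+t_S^{\mathrm T}\Gamma_S^{-1}v_S).
$$

The constant terms show that the coefficients on the right, divided by $\det(\Gamma+\Lambda)$, are the weights (2.2). The terms linear in $t$ then give $g=\sum_Sw_SP_Sz$.

For the inequality we follow Bellec (2018). The vector $u=f-g$ belongs to $\mathcal C(f)$, and (S.1) gives $\langle g-\eta,u\rangle_*\ge\langle e,u\rangle_*$. Therefore

$$
\|g-\eta\|_*^2-\|f-\eta\|_*^2=-2\langle g-\eta,u\rangle_*-\|u\|_*^2\le2Z(f)\|u\|_*-\|u\|_*^2\le Z(f)^2.\qquad\square
$$

### S.2 Proof of Theorem 3.1

Let $u\in\mathcal C(f)$ and $1\le j\le d$. The jumps of the step function $u_j^{(r-1)}$ have at most $\kappa_j(f)$ sign changes, so its values have at most $\kappa_j(f)+1$. Each integration adds at most one sign change, so $u_j'$ has at most $\kappa_j(f)+r-1$. Thus

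$$
u_j\text{ is monotone on each of at most }\kappa_j(f)+r\text{ intervals covering }[0,1].\tag{S.2}
$$

Order the observations by their $j$th predictor. The sequences with at most $k$ monotone blocks form a union of at most $(2n)^k$ closed convex cones, each a product of monotone cones.

The projection of a standard Gaussian vector on the monotone cone in $\mathbb R^m$ has expected squared length $\sum_{i\le m}1/i$ (Amelunxen et al., 2014). Hence the projection $\Pi$ on any one of our cones satisfies $E|\Pi\varepsilon|^2\le\sigma^2k\log(en)$, where $|\cdot|$ is the Euclidean norm. Since $|\Pi\varepsilon|$ is 1-Lipschitz in $\varepsilon$, Gaussian concentration gives

$$
P\big\{|\Pi\varepsilon|>(1+\sqrt8)\sigma\sqrt{k\log(en)}\big\}\le(en)^{-4k}.
$$

Sum over the cones and over $k\ge1$. Except with probability $n^{-3}$, every function $v(x_j)$ with at most $k$ monotone pieces satisfies

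$$
\langle\varepsilon,v\rangle_n^2\le16\sigma^2kn^{-1}\log(en)\|v\|_n^2,
$$

simultaneously for all $k$. The same bound, with the same exceptional probability and $k=p-d+1$, holds on the affine functions of the linear covariates.

Full rank gives $d+1\le n$, so all these events hold together with probability at least $1-n^{-2}$. By (S.2), Condition 1 and the Cauchy–Schwarz inequality,

$$
Z(f)^2\le16A\sigma^2\{\kappa(f)+rp+1\}n^{-1}\log(en)\qquad\text{for all }f\in\mathcal G.
$$

Apply Proposition 2.1 with $z=y$ and the inner product $\langle\cdot,\cdot\rangle_n$, for which $P_Sy=\hat\eta_S$. $\square$

### S.3 Preliminary Lemmas and Proof of Corollary 3.1

We use two published facts about splines of order $r$ on $[0,1]$. Both hold for arbitrary knots, with constants depending only on $r$. A *gap* is an interval between consecutive knots, counting $0$ and $1$ as knots.

**(F1)** For every continuous $h$ there is a spline $u$ with the following property. On each gap, $|h-u|$ is at most $C$ times the error of best uniform approximation of $h$ on $I$ by polynomials of degree below $r$. Here $I$ is the union of that gap and up to $r-1$ neighbouring gaps on each side. This is the local bound for quasi-interpolants (DeVore and Lorentz, 1993, Chapter 5).

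**(F2)** The orthogonal projection $Q$ of $L_2[0,1]$ on the spline space satisfies
$$|Q\varphi(t)|\le C\sup_{I\ni t}|I|^{-1}\int_I|\varphi|,$$
where the supremum is over subintervals of $[0,1]$ (Passenbrunner and Shadrin, 2014).

Write $L=\log n$, and let $\|u\|^2=E\{u(x)^2\}$. Supremum norms are taken over the product of $[0,1]^d$ and a bounded box containing the linear covariates.

**Lemma S.1.** *Assume Condition 2.*

*(a) Let $u=u_0+\sum_{j\le d}u_j(x_j)$, with $u_0$ affine in the linear covariates and $\int_0^1u_j=0$. Then $\|u_0\|_\infty+\sum_j\|u_j\|_{L_2}\le C\|u\|$.*

*(b) For $u\in\mathcal G$, we have $\|u\|_\infty\le C\sqrt N\|u\|$.*

*(c) For a fixed bounded function $\omega$, with high probability,*
$$|\langle\omega u,v\rangle_n-E(\omega uv)|\le C\sqrt{NL/n}\,\|u\|\|v\|\qquad\text{for all }u,v\in\mathcal G.$$

*In particular, with high probability $\|\cdot\|_n$ and $\|\cdot\|$ are equivalent on $\mathcal G$, and Condition 1 holds with a constant $A$.*

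*Proof.* The lower bound on $\pi_j$ gives $E(u^2\mid x_{-j})\ge c\int u_j^2$. The triangle inequality then gives $\|u_0\|\le C\|u\|$, and the nonsingular covariance matrix bounds the coefficients of $u_0$. This proves (a). Part (b) follows because each $u_j$ is a polynomial of degree below $r$ on intervals of length $1/N$.

For (c), let $\Phi$ be the vector of an orthonormal basis of $\mathcal G$. By (b), $|\Phi|^2\le CN$. Hence $Y=\omega\Phi\Phi^{\mathrm T}$ and $E(Y^2)$ both have operator norm at most $CN$. By the matrix Bernstein inequality (Tropp, 2012), the sample mean of $Y$ deviates from $EY$ by more than $t\le1$ with probability at most $CN\exp(-cnt^2/N)$. Take $t=C\sqrt{NL/n}$. $\square$

**Lemma S.2.** *If $|h^{(r)}|\le B$, there is a spline $f$ with knots in $\{l/N\}$ such that $\|h-f\|_\infty\le BN^{-2}$. If $h^{(r)}$ has at most $\kappa$ sign changes, the knot coefficients of $f$ have at most $5\kappa$.*

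*Proof.* Put $\varphi_x(t)=(x-t)_+^{r-1}/(r-1)!$. Taylor's formula writes $h(x)$ as a polynomial of degree below $r$ plus $\int_0^1\varphi_x(t)h^{(r)}(t)\,dt$. Define $f$ by replacing $\varphi_x$ with its piecewise linear interpolant at the points $l/N$. Since $\varphi_x'$ has total variation at most one, the interpolation error in $L_1$ is at most $N^{-2}$.

The coefficient at $l/N$ is the integral of $h^{(r)}$ against the nonnegative hat function at $l/N$. At most $2\kappa$ hats straddle a sign change. Deleting their coefficients leaves at most $\kappa$ sign changes, and restoring each adds at most two. $\square$

**Proof of Corollary 3.1.** Apply Lemma S.2 to each component. This gives $f\in\mathcal G$ with $\|f-\eta\|_\infty\le Cn^{-1/2}$ and $\kappa(f)\le5\kappa$. Now use Lemma S.1 and Theorem 3.1, conditionally on the design. $\square$

Fix a nonzero smooth function $\chi$ supported in $(1/3,2/3)$, with $0\le\chi\le1$ and $|\chi^{(r)}|\le1$.

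**Lemma S.3.** *Let $J$ be an interval of length $\ell$, with middle third $J'$. Suppose $h^{(r)}$ has one sign on $J$ and $|h^{(r)}|\ge\mu$ there. Every spline $u$ with knot coefficients $\gamma_t$ satisfies*

$$
c\mu\ell\le\sum_{t\in J'}|\gamma_t|+C\ell^{1/2-r}\|h-u\|_{L_2(J)}.
$$

*In particular, $\|h-u\|_{L_2(J)}^2\ge c\mu^2\ell^{2r+1}$ if $u$ has no knot inside $J$.*

*Proof.* Let $\chi_J$ be $\chi$ transported affinely to $J$. Integration by parts gives

$$
\int\chi_Jh^{(r)}-\sum_t\gamma_t\chi_J(t)=(-1)^r\int\chi_J^{(r)}(h-u).
$$

The first integral has absolute value at least $c\mu\ell$, and $\|\chi_J^{(r)}\|_{L_2}\le\ell^{1/2-r}$. $\square$

### S.4 Proof of Theorem 3.2

The upper bound is Corollary 3.1. For the lower bound, we construct a linear functional that separates $\eta$ from every candidate fit. For $0\le l<k$, put

$$
\chi_l(x)=k^{-r}\chi(kx-l),\qquad u=-c_0\sum_l\operatorname{sgn}(\langle\varepsilon,\chi_l\rangle_n)\chi_l,
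$$

where $c_0\in(0,1]$ is chosen below. Then $|u|\le c_0k^{-r}$ and $|u^{(r)}|\le c_0$.

*Step 1: every candidate approximates $u$ better than $\eta$.* Let $S$ have gaps of lengths $\ell_i$, and put $\Delta_S=\sum_i\ell_i\min(\ell_i,1/k)^{2r}$. If a gap contains a whole cell $(l/k,(l+1)/k)$, such cells cover at least a third of it. Otherwise, at least half of the gap lies in one cell. In both cases Lemma S.3 applies, and
$$\operatorname{dist}_{L_2}(\eta,\mathcal G_S)^2\ge c\Delta_S.$$

By (F1), with $I_i$ the enlarged $i$th gap,

$$
\operatorname{dist}_{L_2}(u,\mathcal G_S)^2\le Cc_0^2\sum_i\ell_i\min(|I_i|,1/k)^{2r}\le Cc_0^2\Delta_S.
$$

The last step charges the $i$th term to the longest gap in $I_i$. Each gap is charged at most $2r-1$ times.

By Lemma S.2, both $u$ and $\eta$ are uniformly within $n^{-1/2}$ of $\mathcal G$. Lemma S.1 therefore transfers the comparison to $\|\cdot\|_n$. Write $R_Sv=v-P_Sv$ for the least squares residual. For $c_0$ small enough, with high probability,

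$$
\|R_Su\|_n\le\tfrac12\|R_S\eta\|_n+Cn^{-1/2}\qquad\text{for all }S.\tag{S.3}
$$

*Step 2: separation.* Put $v=\eta+u$ and $a_S=\|R_S\eta\|_n$. Let $\zeta$ be the $\|\cdot\|_n$ norm of the projection of $\varepsilon$ on $\mathcal G+\operatorname{span}\{\eta,\chi_0,\dots,\chi_{k-1}\}$. This space contains $R_Sv$ and has dimension $O(N)$, so $\zeta^2=O_p(N/n)$. By (S.3),

$$
\langle v,R_Sy\rangle_n\ge\tfrac12a_S^2-Ca_Sn^{-1/2}-\big(\tfrac32a_S+Cn^{-1/2}\big)\zeta\ge-C(\zeta^2+n^{-1}).
$$

Since $\eta-P_Sy=R_Sy-\varepsilon$, it follows that

$$
\min_S\langle v,\eta-P_Sy\rangle_n\ge c_0\sum_l|\langle\varepsilon,\chi_l\rangle_n|-|\langle\varepsilon,\eta\rangle_n|-O_p(N/n).
$$

By Bernstein's inequality, $\|\chi_l\|_n\ge ck^{-r-1/2}$ for all $l$ with high probability. Given the design, the variables $\langle\varepsilon,\chi_l\rangle_n$ are independent normals. The first term is thus at least $ck^{1/2-r}n^{-1/2}$ with high probability. The other two are $O_p(k^{-r}n^{-1/2})$, because $k^r\le n^{1/4}$, and they are negligible as $k\to\infty$.

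The resulting bound passes to convex combinations. As $\|v\|_n\le Ck^{-r}$, we obtain $\|\hat\eta(w)-\eta\|_n\ge c\sqrt{k/n}$ for every $w$. $\square$

### S.5 Proof of Theorem 3.3

Put $\omega=b''(\eta)$, which is bounded away from zero and infinity. We apply Section 2.2 with

$$
z_i=\eta_i+\varepsilon_i/\omega_i,\qquad\langle u,v\rangle_*=\langle\omega u,v\rangle_n.
$$

Then $\langle e,u\rangle_*=\langle\varepsilon,u\rangle_n$. Define

$$
\delta=L^{3/2}n^{-1/2},\qquad\tau=L^r\delta^{1/2}.
$$

By Condition 3, the errors are uniformly subexponential given the design. The following therefore hold with high probability.

- Lemma S.1(c) holds for the weight functions $1$ and $\omega$.
- We have $|\langle\varepsilon,u\rangle_n|\le\sqrt{NL/n}\,\|u\|_n$ on $\mathcal G$, and $|\langle\varepsilon,u\rangle_n|\le\delta\|u\|_n$ on the affine functions of the linear covariates. Both follow from Markov's inequality.
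- For each $j\le d$, the sum of any $m$ errors that are consecutive in the order of the $j$th predictor is at most $CL\sqrt m$ in absolute value. This follows from Bernstein's inequality and a union bound.

We fix data with these properties and take $n$ large. All probabilities in the rest of this proof refer to a random knot set.

*Step 1: the linearized average.* If $v_1\ge\dots\ge v_m\ge0$ on a consecutive block, summation by parts gives

$$
\Big|\sum_i\varepsilon_iv_i\Big|\le CL\sum_i(\sqrt i-\sqrt{i-1})v_i\le CL^{3/2}\Big(\sum_iv_i^2\Big)^{1/2}.
$$

A monotone block splits into two blocks of this type, up to reversal and sign. Hence every function $v(x_j)$ with a bounded number of monotone pieces satisfies

$$
|\langle\varepsilon,v\rangle_n|\le C\delta\|v\|_n.\tag{S.4}
$$

By Condition 4 and Lemma S.2, there is an $f\in\mathcal G$ with $\|f-\eta\|_\infty\le Cn^{-1/2}$ and $\kappa(f)\le C$. By (S.2), (S.4) and Lemma S.1, we have $Z(f)\le C\delta$. Let $g$ and $w$ be as in Proposition 2.1. Then

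$$
\sum_Sw_SP_Sz=g,\qquad\|g-\eta\|_n+\|g-\eta\|\le C\delta,\qquad\max_a|\rho_a|\le C\delta.\tag{S.5}
$$

The bound in $\|\cdot\|$ follows by applying norm equivalence to $g-f$. For the last bound, write $\rho_a=\langle\varepsilon,\psi_a\rangle_n+\langle\eta-g,\psi_a\rangle_*$ and apply (S.4) to the bounded monotone function $\psi_a$.

*Step 2: the probability of a gap.* Draw $S$ with probabilities $w_S$. Fix $j$ and an open interval $J$ of length $\ell$ on which $h_j^{(r)}$ has one sign and $|h_j^{(r)}|\ge\mu$. Write $J$ also for the set of knots $(j,t)$ with $t\in J$. We claim that, for a large constant $C_1$,

$$
\mu\ell^{2r}\ge C_1\delta\quad\Longrightarrow\quad P(S\cap J=\emptyset\mid S\setminus J)\le\tfrac12.\tag{S.6}
$$

By (S.5) and Lemma S.1(a), the $j$th component of $g$ is within $C\delta$ of $h_j$ in $L_2$, after adding a constant. Lemma S.3 and the hypothesis of (S.6) then give

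$$
\sum_{a\in J'}|\gamma_a|\ge c\mu\ell-C\delta\ell^{1/2-r}\ge c\mu\ell/2.\tag{S.7}
$$

Now let $S\subseteq S_0$ have no knot in $J$, and let $a\in S_0\cap J'$. The $j$th component of every element of $\mathcal G_S$ is a polynomial of degree below $r$ on $J$. By scaling, the squared $L_2(J)$ distance of $\psi_a$ from such polynomials is at least $c\ell^{2r-1}$, uniformly over knots in the middle third. Lemma S.1 yields

$$
\frac{\det\Gamma_{S\cup\{a\}}}{\det\Gamma_S}=\|\psi_a-P_S\psi_a\|_*^2\ge c\ell^{2r-1}.
$$

By (2.2), this implies $|\rho_a|w_{S\cup\{a\}}\ge c\ell^{2r-1}|\gamma_a|w_S$. Using (S.5) and (S.7), we obtain

$$
\sum_{a\in S_0\cap J'}w_{S\cup\{a\}}\ge c\delta^{-1}\mu\ell^{2r}w_S\ge w_S
$$

when $C_1$ is large. All the sets $S\cup\{a\}$ agree with $S$ outside $J$. This proves (S.6).

*Step 3: nearly all the weight is on accurate candidates.* For an interval $I$ with endpoints in $\{0,1/N,\dots,1\}$, put $\mu_I=\sup_I|q_j|$. Call $I$ *long* for coordinate $j$ if $\mu_I|I|^{2r}\ge C_2\tau^2$.

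By Markov's inequality for polynomials, a long $I$ contains an interval of length $c|I|$ on which $|q_j|\ge\mu_I/2$. On that interval, $h_j^{(r)}$ has one sign and $|h_j^{(r)}|\ge c\mu_I$. Cut it into $2r$ equal parts, and cut each part into $\lceil5L\rceil$ equal pieces. For large $C_2$, every piece satisfies the hypothesis of (S.6). By successive conditioning, a given part contains no knot of $S$ with probability at most $2^{-5L}\le n^{-3}$.

Call $S$ *good* if every long interval, in every coordinate, has at least $2r$ knots of $S$ in its interior. There are at most $dN^2$ intervals to consider, so

$$
P(S\text{ is not good})\le n^{-2}.\tag{S.8}
$$

For a good $S$, none of the intervals $I$ in (F1) is long, since each has at most $2r-2$ interior knots. By Taylor's formula, the polynomial approximation error of $h_j$ on such an interval is at most

$$
C\mu_I|I|^r=C\mu_I^{1/2}(\mu_I|I|^{2r})^{1/2}\le C\tau.
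$$

Since $\|f-\eta\|_\infty\le C\tau$, there is therefore an $f_S\in\mathcal G_S$ with

$$
\|f-f_S\|_\infty\le C\tau.\tag{S.9}
$$

*Step 4: the projections are uniformly bounded.* We show that

$$
\|P_Sv\|_\infty\le C\|v\|_\infty\qquad\text{for all }S\text{ and all }v\in\mathcal G.\tag{S.10}
$$

Let $\|v\|_\infty=1$, and let $u$ be the projection of $v$ on $\mathcal G_S$ for the population inner product with weight $\omega$. Then $\|u\|\le C$, so Lemma S.1(a) gives $\|u_0\|_\infty+\sum_j\|u_j\|_{L_2}\le C$. Taking expectations over $x_{-j}$, define

$$
\begin{aligned}
W(t)&=E\{\pi_j(t\mid x_{-j})\,\omega(t,x_{-j})\},\\
F(t)&=E\{\pi_j(t\mid x_{-j})\,\omega(t,x_{-j})\,(v-u+u_j)(t,x_{-j})\}.
\end{aligned}
$$

The function $W$ is Lipschitz and bounded below. Since $u-u_j$ does not depend on $t$, we have $|F(t)|\le C(1+E|u-u_j|)\le C$.

Let $Q$ be the $L_2[0,1]$ projection on the splines whose knots are those of $S$ in coordinate $j$. The normal equations for $u$ give $Q(Wu_j)=QF$. Since $Qu_j=u_j$, for each fixed $t$,

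$$
W(t)u_j(t)=QF(t)-Q[\{W-W(t)\}u_j](t).
$$

On any interval $I\ni t$, we have $|W-W(t)|\le C|I|$. By (F2), the right side is thus at most $C+C\|u_j\|_{L_1}\le C$ in absolute value. Hence $\|u\|_\infty\le C$.

Finally, put $u'=P_Sv-u\in\mathcal G_S$. Since $E\{\omega(v-u)u'\}=0$, Lemma S.1(c) gives

$$
\|u'\|_*^2=\langle v-u,u'\rangle_*\le C\sqrt{NL/n}\,\|u'\|.
$$

By Lemma S.1(b), $\|u'\|_\infty\le CN\sqrt{L/n}\le1$. This proves (S.10).

*Step 5: return to the MLEs.* For a good $S$, write

$$
P_Sz-f=P_S(z-f)+P_S(f-f_S)-(f-f_S).
$$

The first term has $\|\cdot\|_*$ norm at most $C\sqrt{NL/n}$. Its supremum norm is therefore at most $CN\sqrt{L/n}\le C\tau$. By (S.9) and (S.10), we conclude that $\|P_Sz-\eta\|_\infty\le C\tau$.

Taylor expansion now gives, uniformly over the observations,

$$
y-b'(P_Sz)=\omega(z-P_Sz)+O(\tau^2).
$$

The first term on the right is orthogonal to $\mathcal G_S$ for $\langle\cdot,\cdot\rangle_n$. Let $\mathcal L(u)=n^{-1}\sum_i\{y_iu_i-b(u_i)\}$. For $u\in\mathcal G_S$ with $\|u\|_\infty\le1$, it follows that

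$$
\mathcal L(P_Sz+u)-\mathcal L(P_Sz)\le C\tau^2\|u\|_n-c\|u\|_n^2.
$$

On the sphere $\|u\|_n=C_3\tau^2$, we have $\|u\|_\infty\le CC_3\sqrt N\tau^2\to0$. For large $C_3$, the right side is negative on this sphere. By strict concavity, the MLE exists and

$$
\|\hat\eta_S-P_Sz\|_n\le C_3\tau^2,\qquad\|\hat\eta_S-\eta\|_\infty\le1,\tag{S.11}
$$

uniformly over good $S$.

Let $w'$ be $w$ conditioned on the good sets, so that $w'\in\mathcal W$. Since $\max_S\|P_Sz\|_n\le C$, (S.5), (S.8) and (S.11) give

$$
\|\hat\eta(w')-\eta\|_n\le C(\tau^2+\delta+n^{-2})\le C\tau^2,\qquad\|\hat\eta(w')-\eta\|_\infty\le1.
$$

On this range, $D(\theta,t)\le C(t-\theta)^2$. Both quantities in the theorem are therefore at most $Cn\tau^4=CL^{4r+3}$. $\square$

### S.6 Proof of Theorem 4.1

We use Assouad's hypercube at all scales simultaneously, in the spirit of the individual lower bounds of Antos, Györfi and Kohler (2000). Let the $\theta_{ml}$ be independent uniform signs, and put

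$$
h_1(x)=x^r+c_0\sum_{m\ge1}m^{-2}2^{-ms}\sum_{l=0}^{2^m-1}\theta_{ml}\,\chi(2^mx-l).
$$

The series converges in $C^s[0,1]$. For small $c_0$, we have $1\le h_1^{(r)}\le2\,r!$ for all signs. Condition 4 therefore holds, and Theorem 3.3 gives the bound on the loss oracle.

Let $\tilde\eta$ be any estimator. Choose $m=m_n$ with $nm^{-4}2^{-m(2s+1)}\asymp1$, and put

$$
k=2^m\asymp(n/L^4)^{1/(2s+1)}.
$$

By Bernstein's inequality, $\sum_i\chi^2(kx_{i1}-l)\asymp n/k$ for all $l<k$, except with probability $2ke^{-cn/k}$. Condition on such a design and on all signs at levels other than $m$.

Let cell $l$ consist of the observations with $x_{i1}\in[l/k,(l+1)/k)$. On this cell, $\eta$ takes one of two values $\eta^\pm$, according to the sign of $\theta_{ml}$, and

$$
\sum_{i\in\text{cell }l}(\eta_i^+-\eta_i^-)^2\asymp1.\tag{S.12}
$$

For bounded $\theta$ and all $t$, convexity gives $D(\theta,t)\ge c\min\{(t-\theta)^2,1\}$. By (S.12), the losses of $\tilde\eta$ on cell $l$ under $\eta^+$ and $\eta^-$ thus add up to at least $c$. Let $\hat\theta_l$ be the sign with the smaller loss, and let $U=\sum_l1\{\hat\theta_l\ne\theta_{ml}\}$. Then $KL(\tilde\eta)\ge cU$.

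Given the responses, the signs at level $m$ are independent. Let $p_l$ be the smaller of the two posterior probabilities for $\theta_{ml}$. It depends only on the responses in cell $l$, so the $p_l$ are independent.

By (S.12), the two laws $P_\pm$ of those responses have bounded KL divergence $K$. The inequality $\int\min(dP_+,dP_-)\ge e^{-K}/2$ (Tsybakov, 2009, Lemma 2.6) gives $Ep_l\ge c_1>0$. Therefore

$$
Ee^{-U}\le E\prod_l(1-p_l/2)\le e^{-c_1k/2},\qquad P(U\le c_1k/4)\le e^{-c_1k/4}.
$$

Since $4/(2s+1)<1$, we have $ck\ge n^{1/(2s+1)}/L$ for large $n$. All the exceptional probabilities are summable in $n$, so

$$
E_\theta\sum_nP_\theta\{KL(\tilde\eta)<n^{1/(2s+1)}/L\}<\infty.
$$

For almost every sign sequence, the summands tend to zero. Take $\tilde\eta=\hat\eta(\hat w)$. $\square$

### S.7 Proof of Corollary 4.1

By Bernstein's approximation theorem, polynomials of degree $m$ approximate an analytic function on $[0,1]$ with uniform error $O(e^{-cm})$. Hence $n\|\tilde\eta-\eta\|_n^2=O_p(L^2)$. Corollary 3.1 and (4.1) give the first assertion.

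For the second, fix weights that do not depend on the responses and put $H=\sum_Sw_SP_S$, where the $P_S$ are least squares projections. Then

$$
2\sigma^2E\{KL(w)\}=n\|\eta-H\eta\|_n^2+\sigma^2\operatorname{tr}H^2.
$$

Choose $j$ and an interval on which $h_j^{(r)}$ has one sign and $|h_j^{(r)}|\ge c$. Cut this interval into $m=\lceil n^{1/(4r+1)}\rceil$ groups, each made of $r+1$ equal cells. Call a group *full* for $S$ if each of its cells has a knot of $S$ in its interior. Call $S$ *fine* if at least half the groups are full.

*Case 1: the sets that are not fine have total weight at least $1/2$.* Each such set leaves at least $m/2$ cells without a knot. Lemmas S.1–S.3 then give

$$
\|\eta-P_S\eta\|_n\ge cm^{-r}-Cn^{-1/2}\ge cm^{-r}/2.
$$

Consequently,

$$
\|\eta\|_n\|\eta-H\eta\|_n\ge\langle\eta,\eta-H\eta\rangle_n=\sum_Sw_S\|\eta-P_S\eta\|_n^2\ge cm^{-2r}.
$$

The risk is thus at least $cnm^{-4r}$.

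*Case 2: the fine sets have total weight at least $1/2$.* Let $1_l$ be the indicator of group $l$. With high probability, $\|1_l\|_n^2\asymp1/m$ for all $l$. Put $e_l=1_l/\|1_l\|_n$.

If group $l$ is full for $S$, one knot from each of its cells defines a B-spline $B\in\mathcal G_S$. It is supported in the group, with $0\le B\le1$ and $\int B\ge c/m$. By the Cauchy–Schwarz inequality and Lemma S.1, $\|B\|_n^2\ge c/m$. Hence

$$
\|P_S1_l\|_n\ge\frac{\langle1_l,B\rangle_n}{\|B\|_n}\ge\|B\|_n\ge cm^{-1/2},
$$

so that $\langle e_l,P_Se_l\rangle_n\ge c$. Summing over groups and averaging over $S$ gives $\sum_l\langle e_l,He_l\rangle_n\ge cm$. The $e_l$ are orthonormal, so

$$
\operatorname{tr}H^2\ge\sum_l\langle e_l,He_l\rangle_n^2\ge cm.
$$

In both cases the risk is at least $cn^{1/(4r+1)}$, on a design event that does not depend on $w$. $\square$
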